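# Confidence bands for the baseline hazard rate in Cox proportional hazards model with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox model with additive errors in covariates, the baseline hazard rate is estimated by maximizing the corrected likelihood under the constraint $|\lambda^{(k)}|\le L$. For $k=1$, Chernova and Kukush (2018) obtained confidence intervals for its integral functionals. We prove, for every $k\ge1$, that the maximal error of the estimator on an interior interval has a Gumbel limit. This yields simultaneous confidence bands with asymptotically exact coverage and width of order $(\ln n/n)^{k/(2k+1)}$. The method also gives the non-Gaussian pointwise limit. Neither limit depends on the law of the measurement error, and both hold for least squares regression under a bound on the $k$th derivative.

## 1 Introduction

The model of Cox (1972) [6] splits the risk of failure into a covariate effect and a baseline hazard rate. The baseline shows when the risk is high. Statements about its shape require a confidence band that covers the whole curve at once.

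For covariates observed with additive errors, Augustin (2004) [1] derived a corrected log-likelihood. Kukush et al. (2011) [13] maximized it over Lipschitz hazard rates and proved consistency. Chimisov and Kukush (2014) [5] established asymptotic normality for the regression parameter and for integrals of the hazard rate. Kukush and Chernova (2017) [14] extended this to an unbounded parameter set, and Chernova and Kukush (2018) [3] constructed the corresponding confidence sets. These sets do not cover the hazard rate itself.

The obstacle is not specific to survival data. An estimator constrained by a derivative bound is nonlinear, has no closed form, and lies on the boundary of the parameter set. In regression, Schmidt-Hieber and Zamolodtchikov (2024) [16] found the uniform convergence rate of the Lipschitz least squares estimator, and [17] studies uniform rates for further classes. Limit laws for the maximal error are known for kernel estimators (Bickel and Rosenblatt (1973) [2]) and for monotone estimators (Durot et al. (2012) [8]). The first are linear, and the second are explicit slopes of concave majorants. Lopuhaä and Nane (2013) [15] give pointwise limits for a monotone baseline in the error-free Cox model. We know of no limit law for the maximal error under a two-sided derivative bound, even in Gaussian regression.

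Our aim is to prove such a law for a bound on a derivative of any order $k$. If $\mathcal M_n$ is the weighted maximal error on an interior interval, then

$$
\mathsf P\Big(\frac{\ln n}{k}\Big(\frac{\mathcal M_n}{b_n}-1\Big)\le z\Big)\to\exp(-e^{-z}),\qquad z\in\mathbb R,\tag{1}
$$

where $b_n$ is equivalent to an explicit multiple of $(\ln n/n)^{k/(2k+1)}$. From (1) we obtain asymptotically exact confidence bands. The case $k=1$ covers the estimator used in [3].

The proof has two main steps. First, a deterministic inequality shows that distant data have little influence on the fit. Second, the fit on a block contains an independent Gaussian summand. This makes its logarithmic tail semiconvex, so a rough large deviation estimate can be differentiated. Exact tail asymptotics are never needed.

Several tools are borrowed. Local perturbation of the estimator is the strategy of [16]. Integrated residuals were used for convex fits by Groeneboom et al. (2001) [10]. The iteration in Lemma 2 is the hole-filling device of Widman (1971) [18]. Strong approximation and blocking are used as in [2, 8], and critical values are simulated as in [4]. The constant in $b_n$ comes from an extremal problem of the kind found by Korostelev (1993) [12] and Donoho (1994) [7].

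Section 2 specifies the model and the estimator. Section 3 contains the deterministic estimates, and Section 4 gives a Gaussian approximation. The limit laws are proved in Section 5 and the bands are constructed in Section 6. Section 7 gives closing remarks.

We write $C,c$ for positive constants that may change from line to line. For an interval $I$, $|I|$ is its length, $I^d$ is its closed $d$-neighborhood, and $\|\cdot\|_I$ is the norm of $L_2(I)$; the subscript is dropped when $I$ is clear. "Hölder" means Hölder continuous with some positive exponent, and $\bar\Phi$ is the standard normal tail. The standard facts on Gaussian and empirical processes that we use can be found in [9].

## 2 The model and estimator

Given a covariate $X\in\mathbb R^m$, the lifetime $T$ has hazard rate $\lambda_0(t)\exp(\beta_0^\top X)$. The censor $T^c$ takes values in $[0,\tau]$. The error $U$ has a known moment generating function $M_U$, and $(T,X)$, $T^c$, $U$ are independent. The data are $n$ independent copies of

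$$
Y=\min\{T,T^c\},\qquad \Delta=I_{\{T\le T^c\}},\qquad W=X+U .
$$

Fix an integer $k\ge1$ and $L>0$. Let $\Theta_k$ be the set of nonnegative functions on $[0,\tau]$ whose derivative of order $k-1$ is Lipschitz with constant $L$. We assume the following.

(i) $\lambda_0>0$ on $[0,\tau]$, $\lambda_0^{(k)}$ is Hölder, and $\max|\lambda_0^{(k)}|<L$.

(ii) $\mathsf P(T^c\ge t)$ is positive and Hölder on every compact subinterval of $(0,\tau)$.

(iii) $\mathsf Ee^{2d_0|X|}+\mathsf Ee^{2d_0|U|}<\infty$ for some $d_0>|\beta_0|$.

(iv) An estimator $\hat\beta_n=\beta_0+O_P(n^{-1/2})$ is given.

The corrected log-likelihood of [1] is

$$
Q_n^{cor}(\lambda,\beta)=\frac1n\sum_{i=1}^n\Big[\Delta_i\big(\ln\lambda(Y_i)+\beta^\top W_i\big)-\frac{e^{\beta^\top W_i}}{M_U(\beta)}\int_0^{Y_i}\lambda(t)\,dt\Big].
$$

**Definition 1.** The estimator $\hat\lambda_n$ is any measurable function of the data that, with probability tending to one, maximizes $Q_n^{cor}(\cdot,\hat\beta_n)$ over $\Theta_k$.

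Under the conditions of [3], the simultaneous estimator $(\hat\lambda_n^{(2)},\hat\beta_n^{(2)})$ used there is consistent, and $\hat\beta_n^{(2)}$ satisfies (iv) by [3, Theorem 1]. Its additional lower constraint on $\lambda$ is inactive with probability tending to one. By concavity, $\hat\lambda_n^{(2)}$ therefore satisfies Definition 1 with $k=1$. The same $\hat\beta_n^{(2)}$ may serve in (iv) for larger $k$.

Put

$$
N_n(t)=\frac1n\sum_{i=1}^n\Delta_iI_{\{Y_i\le t\}},\qquad
S_n(t)=\frac1n\sum_{i=1}^n\frac{e^{\hat\beta_n^\top W_i}}{M_U(\hat\beta_n)}I_{\{Y_i\ge t\}},\qquad
y(t)=\mathsf E\,e^{\beta_0^\top X}I_{\{Y\ge t\}} .
$$

Up to a term free of $\lambda$, the criterion equals $\int\ln\lambda\,dN_n-\int\lambda S_n\,dt$. The function $F=\mathsf EN_n$ has density $F'=\lambda_0y$. By (ii) and (iii), $y$ is bounded, and it is positive and Hölder on compact subintervals of $(0,\tau)$. Moreover,

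$$
\sup_{[0,\tau]}|S_n-y|=O_P(n^{-1/2}).\tag{2}
$$

Indeed, at $\beta_0$ the summands have mean $y(t)$ and form a VC class with a square integrable envelope. Their gradients in $\beta$ have an integrable envelope near $\beta_0$.

Fix nondegenerate compact intervals $J,J'\subset(0,\tau)$, with $J$ in the interior of $J'$. Denote

$$
l=\ln n,\quad h=(l/n)^{1/(2k+1)},\quad r=2+\frac1k,\quad
\theta_0=\frac{\lambda_0^{(k)}}L,\quad \sigma^2=\frac{\lambda_0}{y},\quad s_0=\frac\sigma L ,
$$

and choose $\epsilon>0$ with $|\theta_0|\le1-2\epsilon$.

For a measurable function $\theta$ on an interval $I$, let $\mathcal K_\theta(I)$ be the set of $g$ such that $g^{(k-1)}$ is Lipschitz and $|g^{(k)}+\theta|\le1$ a.e. For constant $\theta\in(-1,1)$, put

$$
\kappa(\theta)=\inf\Big\{\tfrac12\|g\|_{\mathbb R}^2:\ g\in\mathcal K_\theta(\mathbb R),\ |g(0)|\ge1\Big\}\in(0,\infty).
$$

The map $g\mapsto ug(\cdot/u^{1/k})$ preserves $\mathcal K_\theta(\mathbb R)$, so the infimum under $|g(0)|\ge u$ is $\kappa(\theta)u^r$. On $[-1+\epsilon,1-\epsilon]$ the function $\kappa$ is Lipschitz, because division by $1+|\theta-\theta'|/\epsilon$ maps $\mathcal K_\theta$ into $\mathcal K_{\theta'}$. For $k=1$ the extremal function is a tent, and $\kappa(\theta)=1/(3(1-\theta^2))$.

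## 3 Locality of constrained fits

This section is deterministic. Here $I$ is a compact interval with $|I|\ge1$, $|\theta|\le1-\epsilon$, and $\Xi$ is a càdlàg function. Integrals against $d\Xi$ are defined by integration by parts. Constants depend only on $k$, $\epsilon$ and the number $K$ in the statements.

Let $|f^{(k)}|\le2$ on an interval $I'$ of any length $\rho$. Taylor's formula and the equivalence of norms on polynomials give

$$
\sup_{I'}|f^{(j)}|\le C\big(\rho^{-j-1/2}\|f\|_{I'}+\rho^{k-j}\big),\qquad 0\le j\le k.\tag{3}
$$

Optimizing in $\rho$, we obtain for such $f$ on $I$ with bounded $\|f\|_I$

$$
\sup_I|f^{(j)}|\le C\|f\|_I^{2(k-j)/(2k+1)} .\tag{4}
$$

Split $I$ into $\lceil|I|\rceil$ equal parts $I_i$. Let $\omega_i$ be the oscillation of $\Xi$ on $I_i$, and put $\Omega(\Xi)=\sum_i\omega_i$. By (3),

$$
\Big|\int_If\,d\Xi\Big|\le C\sum_i\omega_i\,(1+\|f\|_{I_i}).\tag{5}
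$$

**Definition 2.** Let $\mu$ be a finite measure on $I$. A function $g\in\mathcal K_\theta(I)$ *fits* $(\theta,\mu,\Xi)$ if

$$
\int_I(f-g)\,(g\,d\mu-d\Xi)\ge0\qquad\text{for all }f\in\mathcal K_\theta(I).\tag{6}
$$

If $\mu$ is Lebesgue measure, (6) says that $g$ minimizes $\frac12\|g\|^2-\int g\,d\Xi$ over $\mathcal K_\theta(I)$. The minimizer exists by (3), (5) and compactness, and it is unique. We denote it by $\Pi_I^\theta\Xi$. Adding $\zeta x$ to $\Xi(x)$ adds the constant $\zeta$ to $\Pi_I^\theta\Xi$.

For $g_i=\Pi_I^\theta\Xi_i$, (6) gives $\|g_1-g_2\|^2\le\int(g_1-g_2)\,d(\Xi_1-\Xi_2)$. Hence, by (4) and (5),

$$
\max_I|\Pi_I^\theta\Xi_1-\Pi_I^\theta\Xi_2|\le C\,\Omega(\Xi_1-\Xi_2)^{1/3}\qquad\text{if }\Omega(\Xi_1-\Xi_2)\le1.\tag{7}
$$

**Lemma 1.** *There is $\eta=\eta(k,\epsilon)\in(0,1/2)$ for which the following holds. Suppose that $\Xi$ oscillates by at most $K$ on every subinterval of $I$ of length at most 1.*

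*(a) Let $g$ fit $(\theta,\mu,\Xi)$, let $I_*\subset I$ be a closed interval, and let $0<d\le|I|$. Suppose that $\max_I|g|\le(\eta d/2)^k$, and that $\mu(I')\ge|I'|/K$ for all intervals $I'\subset I\cap I_*^d$ with $|I'|\ge1$. Then $\max_{I_*}|g|\le C$.*

*(b) $\max_I|\Pi_I^\theta\Xi|\le C$.*

*Proof.* (a) Let $x_0$ maximize $|g(x)|^{1/k}-\eta\operatorname{dist}(x,I_*)$ on $I$. Put $\rho=|g(x_0)|^{1/k}$ and $R(x)=\rho+\eta|x-x_0|$. Then

$$
\max_{I_*}|g|\le\rho^k,\qquad \operatorname{dist}(x_0,I_*)\le\rho/\eta\le d/2,\qquad |g|\le R^k\ \text{ on }I .
$$

We may assume $\rho\ge1$. Since $R(x)\le|I|$, we can apply (3) on an interval of length $R(x)$ containing $x$. This gives $|g^{(j)}|\le C_kR^{k-j}$ for $j\le k$, where $C_k$ depends only on $k$. The weight

$$
\chi(x)=\big(1+\eta^2(x-x_0)^2/\rho^2\big)^{-k-1}
$$

satisfies $\chi\le C_k(\rho/R)^{2k+2}$ and $|\chi^{(j)}|\le C_k\chi\,(\eta/R)^j$. By the Leibniz rule,

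$$
\big|((1-\chi)g)^{(k)}+\theta\big|\le(1-\chi)+\chi(1-\epsilon)+C_k\eta\chi\le1
$$

if $\eta$ is small. Thus $f=(1-\chi)g$ is allowed in (6), and

$$
\int\chi g^2\,d\mu\le\int\chi g\,d\Xi .
$$

We have $|\Xi(x)-\Xi(x_0)|\le CR(x)$ and $|\chi g|+R|(\chi g)'|\le C\rho^{2k+2}R^{-k-2}$. Integration by parts therefore bounds the right side by $C\rho^{k+1}$. On a subinterval of $I\cap I_*^d$ of length $c\rho$ containing $x_0$, we have $\chi g^2\ge c\rho^{2k}$. So either $c\rho<1$ or $\rho^{2k+1}\le C\rho^{k+1}$. In both cases $\rho\le C$.

(b) Take $f=0$ in (6). By (5), $\|g\|^2\le C(|I|+|I|^{1/2}\|g\|)$, so $\max|g|\le C|I|^{1/2}$ by (3). This settles the case of bounded $|I|$. For large $|I|$ it allows us to apply (a) with $I_*=I$ and $d=|I|$. ∎

If $g$ fits $(\theta,\mu,\Xi)$, the functional $f\mapsto\int f\,(g\,d\mu-d\Xi)$ vanishes on polynomials of degree less than $k$. By Taylor's formula it equals $-\int f^{(k)}H\,dx$ for a bounded function $H$. Then (6) gives

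$$
(-1)^{k-1}H^{(k)}=g\mu-\Xi',\qquad g^{(k)}+\theta=\operatorname{sign}H\quad\text{a.e. on }\{H\ne0\}.\tag{8}
$$

The first equality is in the sense of distributions. We take $H$ continuous if $k\ge2$ and càdlàg if $k=1$.

For constant $\theta$, call $g\in\mathcal K_\theta(I)$ a *local fit* to $\Xi$ if (8) holds inside $I$ for some $H$, with $\mu$ equal to Lebesgue measure. This property passes to subintervals. The next lemma shows that a local fit forgets its boundary conditions.

**Lemma 2.** *Let $g_1,g_2\in\mathcal K_\theta([-A,A])$, $A\ge1$, be local fits to the same $\Xi$. Suppose that $|g_i|\le K$ and*

$$
|\Xi(x)-\Xi(x')|\le K\big(|x-x'|^{0.49}+A^{-3}\big)\qquad\text{for }|x-x'|\le1.\tag{9}
$$

*Then $|g_1(0)-g_2(0)|$ is at most $CA^{-2.9}$ if $k=1$, and at most $Ce^{-cA}$ if $k\ge2$.*

*Proof.* We may assume that $A$ is large. Let $H_1,H_2$ be the functions from (8), and put $G=g_2-g_1$, $D=H_2-H_1$. Then

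$$
(-1)^{k-1}D^{(k)}=G,\qquad G^{(k)}D\ge0\quad\text{a.e.}
$$

Choose $p\ge1$ with $\epsilon(p/k)^k>2^kK$. No $H_i$ keeps a strict sign on an interval of length $p$. Otherwise $g_i^{(k)}\ge\epsilon$ a.e. or $g_i^{(k)}\le-\epsilon$ a.e. there, and the $k$th difference of $g_i$ with step $p/k$ would exceed $2^kK$ in absolute value.

It follows that $|H_i^{(j)}|\le C$ for $j\le k-1$. Indeed, $H_i^{(k-1)}$ has bounded oscillation on each interval of length $2kp$. For $k=1$ this suffices. For $k\ge2$, on such an interval $H_i$ is a polynomial of degree less than $k$ plus a function with bounded derivatives of orders $0,\dots,k-1$. It also has $k$ zeros at mutual distances at least $p$, and these bound the polynomial.

Now suppose that $D\ge\delta>0$ on an interval $I'$ of length $p$. Somewhere on $I'$ we have $H_1\ge0$. Somewhere on $I'$ we also have $H_2\le0$, and hence $H_1\le-\delta$. On the set

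$$
E=\{x\in I':-\delta<H_1(x)<0\}
$$

we have $H_1<0<H_2$, so $G^{(k)}=2$ a.e. on $E$. The case $D\le-\delta$ is symmetric.

*Case $k\ge2$.* Since $H_1$ is Lipschitz, $E$ has measure at least $c\delta$. Thus $\int_{I'}G^{(k)}D\ge c\delta^2$. We claim that for every interval $Q$ of length $p_1=3kp$,

$$
\max_{j<k}\,\max_Q|D^{(j)}|^2\le C\int_Q\big(G^2+G^{(k)}D\big).\tag{10}
$$

Let $P$ be the Taylor polynomial of $D$ of degree $k-1$ at an endpoint of $Q$. The derivatives of $D-P$ of orders $0,\dots,k-1$ are at most $C\|G\|_Q$ on $Q$. Suppose $P\neq0$, and split $Q$ into $k$ parts of length $3p$. The interior of one part contains the real part of no root of $P$. On its middle third $I'$, factorization of $P$ gives $\min_{I'}|P|\ge c\max_Q|P|$. Put $\delta=\frac12\min_{I'}|P|$. Either $\delta\le C\|G\|_Q$, or $|D|\ge\delta$ on $I'$. In both cases (10) follows.

For smooth compactly supported $\chi$, integration by parts gives

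$$
\int\chi\,\big(G^2+G^{(k)}D\big)=(-1)^k\sum_{j=1}^k\binom kj\int G\,\chi^{(j)}D^{(k-j)} .
$$

Let $e_i$ be the integral of $G^2+G^{(k)}D$ over $|x|\le ip_1$. Choose $\chi\ge0$ with bounded derivatives, equal to 1 on this set and to 0 for $|x|\ge(i+1)p_1$. By (10),

$$
e_i\le C(e_{i+1}-e_i),\quad\text{that is,}\quad e_i\le\frac C{1+C}\,e_{i+1},
$$

as long as $(i+1)p_1<A$. Since all $e_i\le CA$, we get $e_1\le Ce^{-cA}$. Inequality (4) finishes this case.

*Case $k=1$.* Put $q=1/0.49$. The function $H_1$ satisfies (9) with a larger constant, so its jumps are at most $CA^{-3}$. If $\delta\ge C_1A^{-3}$ with $C_1$ large, then $H_1$ comes within $\delta/8$ of $-\delta/2$ on $I'$. By the same modulus of continuity, $E$ has measure at least $c\delta^q$.

Interchanging the fits and reversing the axis if necessary, we may assume that $D(0)\ge0$ and $D'(0)=|G(0)|$. We may also assume $|G(0)|\ge A^{-3}$. Since $D''D\ge0$, the function $D$ is increasing and convex on $[0,A]$, and $D(A/2)\ge|G(0)|A/2\ge C_1A^{-3}$. Hence

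$$
D'(x+p)-D'(x)\ge cD(x)^q,\qquad A/2\le x\le A-p .
$$

Summing and then integrating, we get $D(x+2z)\ge cz^2D(x)^q$ for $x\ge A/2$, $z\ge p$ and $x+2z\le A$. As $D$ is bounded, it therefore doubles within distance $CD(x)^{-(q-1)/2}$ of $x$, unless the endpoint $A$ is reached first.

Starting from $A/2$, these distances sum to at most $CD(A/2)^{-(q-1)/2}$. The sum must be at least $A/2$, again because $D$ is bounded. Thus $D(A/2)\le CA^{-2/(q-1)}\le CA^{-1.9}$, and $|G(0)|\le CA^{-2.9}$. ∎

## 4 Gaussian approximation of the estimator

Let $B$ be a two-sided Wiener process. Its Hölder norm of order $0.49$ on an interval of length 2 has Gaussian tails. Hence for each $N$ there is $K$ such that, for $n\ge2$, with probability at least $1-n^{-N}$,

$$
l^{-1/2}|B(x)-B(x')|\le K|x-x'|^{0.49}\qquad\text{for }|x-x'|\le1,\ \ |x|,|x'|\le n.\tag{11}
$$

If functions $f_i$ are independent of $B$ and bounded by $\delta_n$, the reflection principle and a union bound give

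$$
\max_{|i|\le n}\ \max_{i\le x\le i+1}l^{-1/2}\Big|\int_i^xf_i\,dB\Big|=O_P(\delta_n).\tag{12}
$$

From now on we use the variable $x=t/h$.

**Definition 3.** Random functions $g_n$ are *regular*, with driving Wiener processes $B_n$, if the following holds. With probability tending to one, $g_n$ fits some $(\theta_n,\mu_n,\Xi_n)$ on an interval containing $J'/h$. Moreover, $\max_{J'/h}|g_n|=O_P(1)$, and for some $c>0$ and some positive Hölder function $w$ on $J'$,

$$
\begin{aligned}
\theta_n(x)&=\theta_0(hi)+O_P(n^{-c}),\\
\mu_n((i,x])&=w(hi)(x-i)+O_P(n^{-c}),\\
\Xi_n(x)-\Xi_n(i)&=w(hi)s_0(hi)\,l^{-1/2}\big(B_n(x)-B_n(i)\big)+O_P(n^{-c}),
\end{aligned}\tag{13}
$$

uniformly over integers $i$ and $x\in[i,i+1]\subset J'/h$.

Fix the margin $A$ and the exponent $a$ by

$$
A=l^{0.35},\ \ a=0.36\quad(k=1);\qquad A=(\ln l)^2,\ \ a=\frac1{16k+8}\quad(k\ge2).
$$

With this choice the bound of Lemma 2 is $o(1/l)$, while $A\,l^{-a}\ln l\to0$. For a closed interval $Q\subset J/h$, put $t_Q=h\min Q$ and

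$$
Z_Q=\Pi_{Q^A}^{\theta_0(t_Q)}\big(s_0(t_Q)\,l^{-1/2}B_n\big).
$$

**Lemma 3.** *If $g_n$ is regular, then $\max_Q|g_n-Z_Q|=o_P(1/l)$, uniformly over $Q\subset J/h$ with $|Q|\le l$.*

*Proof.* Let $x_0$ be the left endpoint of $Q^A$, and let $\theta,w,s$ be the values of $\theta_0,w,s_0$ at $t_Q$. Let $\pi$ solve $\pi^{(k)}=\theta_n-\theta$ with zero initial data at $x_0$. Put

$$
\tilde g=g_n+\pi,\qquad
\tilde\Xi(x)=\int_{x_0}^x\tilde g(z)\,dz-\frac1w\int_{(x_0,x]}(g_n\,d\mu_n-d\Xi_n).
$$

By (8), with $H$ replaced by $H/w$, the function $\tilde g\in\mathcal K_\theta(Q^A)$ is a local fit to $\tilde\Xi$.

The window $Q^A$ meets $O(l)$ unit intervals, and the coefficients in (13) vary on it by $O(n^{-c})$. By (3), both $g_n$ and $g_n'$ are $O_P(1)$. Sum (13) over these unit intervals, use (11), and integrate by parts in $\int g_n\,(dx-w^{-1}d\mu_n)$. With a smaller $c$, we obtain uniformly in $Q$ and $x\in Q^A$

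$$
\pi(x)=O_P(n^{-c}),\qquad \tilde\Xi(x)=s\,l^{-1/2}\big(B_n(x)-B_n(x_0)\big)+O_P(n^{-c}).
$$

So, for large $K$ and with probability arbitrarily close to one, $\tilde\Xi$ satisfies (9) and both $\tilde g$ and $\Pi_{Q^A}^\theta\tilde\Xi$ are bounded, for all $Q$ at once. The last bound comes from Lemma 1(b). For each $x\in Q$, Lemma 2 on $[x-A,x+A]$ shows that these two functions differ at $x$ by $o(1/l)$. Finally, (7) allows us to replace $\tilde\Xi$ by $s\,l^{-1/2}B_n$. ∎

By Lemma 1(b) and (12), the Gaussian fit

$$
g_n^\circ=\Pi_{J'/h}^{\theta_0(h\,\cdot)}\Big(l^{-1/2}\int s_0(hx)\,dB_n(x)\Big)
$$

is regular with $w=1$. Applying Lemma 3 twice, we see that every regular sequence driven by $B_n$ satisfies

$$
\max_{J/h}|g_n-g_n^\circ|=o_P(1/l).\tag{14}
$$

**Lemma 4.** *Under (i)–(iv), on a suitably enlarged probability space, the functions $g_n(x)=(\hat\lambda_n-\lambda_0)(hx)/(Lh^k)$ are regular.*

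*Proof.* We first prove consistency. For $0<\delta<\min\lambda_0$, the set of $\lambda\in\Theta_k$ with $\max|\lambda-\lambda_0|\le\delta$ is compact and uniformly Lipschitz by (3). On this set the criterion converges uniformly in probability to $\int(\lambda_0\ln\lambda-\lambda)y\,dt$. The limit is maximal only at $\lambda_0$. By concavity, with probability tending to one, maximizers over $\Theta_k$ exist and all lie in this set. Hence $\max_{[0,\tau]}|\hat\lambda_n-\lambda_0|=o_P(1)$.

In particular, the constraint $\lambda\ge0$ is inactive with probability tending to one. Then

$$
\int(\lambda-\hat\lambda_n)\big(S_n\,dt-dN_n/\hat\lambda_n\big)\ge0\qquad\text{whenever }|\lambda^{(k)}|\le L .
$$

This is (6) on $[0,\tau/h]$ with $\theta_n(x)=\theta_0(hx)$ and

$$
\mu_n((0,x])=\frac1h\int_0^{hx}\frac{dN_n}{\lambda_0\hat\lambda_n},\qquad
\Xi_n(x)=\frac1{Lh^{k+1}}\int_0^{hx}\Big(\frac{dN_n}{\lambda_0}-S_n\,dt\Big).
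$$

Assign to observation $i$ the value $F(Y_i)$ if $\Delta_i=1$, and an independent uniform value in $(F(\tau),1)$ otherwise. These values are uniform on $(0,1)$, and $N_n(t)$ is their empirical distribution function at $F(t)$. By the theorem of Komlós, Major and Tusnády [11], there is a Wiener process $\tilde B$ such that, uniformly in $t$,

$$
N_n-F=n^{-1/2}\big(\tilde B(F)-F\tilde B(1)\big)+O_P(l/n).
$$

Define the Wiener process $B_n$ by $\tilde B(F(hx))=\int_0^x\sqrt{hF'(hz)}\,dB_n(z)$, and extend it to the line. Put $\Gamma_n(x)=h^{-k-1}(N_n-F)(hx)$. Since $nh^{2k+1}=l$,

$$
\Gamma_n(x)-\Gamma_n(i)=l^{-1/2}\int_i^x\sqrt{F'(hz)}\,dB_n(z)+O_P(h^{1/2})
$$

uniformly over integers $i\ge0$ and $x\in[i,i+1]\cap[0,\tau/h]$. By (12), these increments are uniformly $O_P(1)$. Using (2) and the Lipschitz continuity of $\lambda_0$, we obtain in the same range

$$
\Xi_n(x)-\Xi_n(i)=\frac{\Gamma_n(x)-\Gamma_n(i)}{L\lambda_0(hi)}+O_P(h^{1/2}),\qquad
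\frac{N_n(hx)-N_n(hi)}h=\int_i^xF'(hz)\,dz+O_P(h^k).
$$

Now apply Lemma 1(a) with $I_*=J'/h$ and $d=(\tau-\max J')/(2h)$. The last display gives its conditions on $\Xi_n$ and $\mu_n$. Consistency gives $\max|g_n|=o_P(d^k)$. Therefore

$$
\max_{J'}|\hat\lambda_n-\lambda_0|=O_P(h^k).\tag{15}
$$

The last three displays, (12) and the Hölder continuity of $F'$ on $J'$ yield (13) with $w=y/\lambda_0$. ∎

## 5 Limit laws for the estimation error

We start with a rough tail estimate for one block.

**Lemma 5.** *Let $Z=\Pi_{Q^A}^\theta(s\,l^{-1/2}B)$. Then*

$$
\frac1l\ln\mathsf P\big(\max_Q|Z|>u\big)=-\frac{\kappa(\theta)u^r}{s^2}+O(l^{-a}),
$$

*uniformly over $|Q|\le l$, constants $|\theta|\le1-\epsilon$, and $s,u$ in compact subsets of $(0,\infty)$.*

*Proof.* Put $A_1=l^{1/8}$ and $s_n=s\,l^{-1/2}$. Cover $Q$ by at most $l+1$ subintervals $Q'$ of length at most 1. For each of them let $I=(Q')^{A_1}$ and $Z'=\Pi_I^\theta(s_nB)$. By (11), Lemma 1(b) and Lemma 2, we have $|Z-Z'|\le Cl^{-a}$ on every $Q'$, outside an event of probability $n^{-N}$. For $k=1$ this uses $2.9/8>a$. Since $N$ is arbitrary, it suffices to prove the assertion for $\max_{Q'}|Z'|$. We may assume $0\in Q'$.

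*Upper bound.* We claim that $g\in\mathcal K_\theta(I)$ and $\max_{Q'}|g|\ge u$ imply

$$
\tfrac12\|g\|^2\ge\kappa(\theta)u^r-Cl^{-a}=:\tfrac12\rho^2 .
$$

For $k=1$, $|g|$ dominates an extremal tent, which is supported in $I$ for large $n$.

For $k\ge2$ we may assume $\|g\|\le C$. On each side of $Q'$ there is a unit interval where $\int g^2\le C/A_1$. There $|g^{(j)}|\le CA_1^{-1/(2k+1)}=Cl^{-a}$ for $j<k$, by (4). Cut $g$ off smoothly across these two intervals and multiply it by $1-Cl^{-a}$. The result lies in $\mathcal K_\theta(\mathbb R)$, because the permitted range of $g^{(k)}$ is an interval containing $[-\epsilon,\epsilon]$. The claim follows from the definition of $\kappa$.

By (6), $\|Z'\|^2\le s_n\int Z'\,dB$. If $\|Z'\|\ge\rho$, then the function $\rho Z'/\|Z'\|$ shows that

$$
\sup\Big\{\int g\,dB:\ g\in\mathcal K_\theta(I),\ \|g\|\le\rho\Big\}\ge\rho^2/s_n .
$$

The supremum has mean at most $CA_1$ by (5), and each integral has variance at most $\rho^2$. By Gaussian concentration, the event has probability at most $\exp(-\rho^2/(2s_n^2)+CA_1/s_n)$. This gives the upper bound, since $A_1/s_n=O(l^{5/8})=O(l^{1-a})$.

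*Lower bound.* Suppose that an event has probability at least $1/2$ for the input $\Xi=\int f+s_nB$. By the Cameron–Martin formula and the Neyman–Pearson lemma, it has probability at least $\bar\Phi(\|f\|/s_n)$ for the input $s_nB$. So it suffices to find $f$ with $\frac12\|f\|^2\le\kappa(\theta)u^r+Cl^{-a}$ such that $g=\Pi_I^\theta\Xi$ satisfies $|g(0)|>u$ with probability at least $1/2$.

For $k\ge2$, take a nearly extremal $f\in\mathcal K_\theta(\mathbb R)$ with $|f(0)|\ge u+C_1l^{-1/8}$. Then $\Pi_I^\theta(\int f)=f$. With probability at least $1/2$ we have $\Omega(s_nB)\le Cl^{-3/8}$. So (7) gives the result if $C_1$ is large.

For $k=1$, choose $\delta=Cs_nA_1^{1/2}=O(l^{-7/16})$ so that $s_n\max_I|B|\le\delta$ with probability at least $1/2$. Put

$$
V(x)=u+3\delta-|x|-\theta x,\qquad f=V_++I_{[-\delta,\delta]} .
$$

Then $\frac12\|f\|^2\le\kappa(\theta)u^3+C\delta$. Suppose that $s_n\max_I|B|\le\delta$ but $g(0)\le u$. The function $V-g$ is 2-Lipschitz, nondecreasing to the left of 0, and nonincreasing to the right of 0. So for $0<z<\delta$ the set $I_z=\{V-g>z\}$ is an interval containing $[-\delta,\delta]$, and

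$$
\int_{I_z}(g\,dx-d\Xi)\le\int_{I_z}(g-V_+)\,dx-2\delta+2\delta<0 .
$$

Integrating over $z$ gives $\int\varphi\,(g\,dx-d\Xi)<0$ for $\varphi=\min\{(V-g)_+,\delta\}$. But $g+\varphi=\min\{\max\{g,V\},g+\delta\}$ belongs to $\mathcal K_\theta(I)$. This contradicts (6). ∎

**Theorem 1.** *Assume (i)–(iv). Let $v$ be a positive Hölder function on $J$, and put*

$$
\mathcal M_n=\max_{t\in J}\frac{|\hat\lambda_n(t)-\lambda_0(t)|}{v(t)} .
$$

*Then (1) holds with nonrandom $b_n$ determined by $k,L,J,v,\theta_0,\sigma$, and*

$$
b_n\sim\max_{t\in J}\frac L{v(t)}\left(\frac{\sigma^2(t)}{(2k+1)L^2\kappa(\theta_0(t))}\cdot\frac{\ln n}n\right)^{k/(2k+1)} .
$$

*Proof.* By Lemma 4 and (14), $\mathcal M_n/(Lh^k)=\mathcal M_n^\circ+o_P(1/l)$, where $\mathcal M_n^\circ=\max_{J/h}|g_n^\circ(x)|/v(hx)$. It remains to treat $\mathcal M_n^\circ$.

*Step 1: independent blocks.* Split $J/h$ into consecutive cells of length $2A$, the last one possibly shorter. Put $\nu=\lceil\ln l\rceil$. For some residue class modulo $\nu$, the leftmost maximizer in $\mathcal M_n^\circ$ falls in a cell of that class with probability at most $1/\nu$. Delete the cells of this class, and let $Q_j$ be the closures of the remaining intervals.

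The windows $Q_j^A$ have disjoint interiors and lengths at most $R=2A\nu$, and $Rl^{-a}\to0$. Hence the variables

$$
m_j=\max_{Q_j}|Z_{Q_j}|/v(t_{Q_j})
$$

are independent. By Lemma 3 and the Hölder continuity of $v$,

$$
\mathcal M_n^\circ=\max_jm_j+o_P(1/l).\tag{16}
$$

*Step 2: the expected number of exceedances.* Put $\Psi(u)=\sum_j\mathsf P(m_j>u)$ and $\psi=l^{-1}\ln\Psi$. Let $\kappa_*$ be the minimum over $J$ of the Hölder function $\kappa(\theta_0)v^r/s_0^2$. The logarithm of the number of blocks is $l/(2k+1)+O(\ln l)$. On a fraction at least $l^{-C}$ of the blocks, this Hölder function is within $l^{-a}$ of $\kappa_*$. By Lemma 5, locally uniformly in $u>0$,

$$
\psi(u)=\psi_0(u)+O(l^{-a}),\qquad \psi_0(u)=\frac1{2k+1}-\kappa_*u^r.\tag{17}
$$

The zero of $\psi_0$ is $u_*=((2k+1)\kappa_*)^{-1/r}$, and $\psi_0'(u_*)=-1/(ku_*)$.

*Step 3: differentiating (17).* On the window $Q_j^A$, write $B_n$ as a linear function plus an independent Brownian bridge. The linear function adds a constant to the fit. So $Z_{Q_j}/v(t_{Q_j})=Z^0+\zeta$, where $\zeta$ is normal, independent of $Z^0$, with mean zero and variance $\gamma^{-2}$. Here $\gamma^2\le CRl$.

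Put $z_\pm=\max_{Q_j}(\pm Z^0)$. Then

$$
\phi(u):=\mathsf P(m_j>u\mid Z^0)=\min\big\{1,\ \bar\Phi(\gamma(u-z_+))+\bar\Phi(\gamma(u-z_-))\big\}.
$$

In particular, $\Psi$ is continuous. The function $e^{x^2/2}\bar\Phi(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xt-t^2/2}dt$ is log-convex, and sums of log-convex functions are log-convex. Hence $(\ln\phi)''\ge-\gamma^2$, except at the point where the sum equals 1. At that point $(\ln\phi)'$ jumps down by at most $\gamma$. Consequently, for $p,q>0$,

$$
\frac{\ln\phi(u)-\ln\phi(u-p)}p\le\frac{\ln\phi(u+q)-\ln\phi(u)}q+CRl(p+q)+C\sqrt{Rl}.
$$

This inequality bounds $\phi(u)$ by $\phi(u-p)^{q/(p+q)}\phi(u+q)^{p/(p+q)}$ times a nonrandom factor that is the same for all $j$. By Hölder's inequality, it survives taking expectations and summing over $j$. Thus

$$
\frac{\psi(u)-\psi(u-p)}p\le\frac{\psi(u+q)-\psi(u)}q+CR(p+q)+C\sqrt{R/l}.\tag{18}
$$

Put $q_n=(l^{-a}/R)^{1/2}$. Then $Rq_n=l^{-a}/q_n\to0$ and $lq_n\to\infty$. By (17), the slope of $\psi$ over an interval of length $q_n$ that shrinks to $u_*$ tends to $\psi_0'(u_*)$. By (18), the slope over any shorter interval lies, up to $o(1)$, between the slopes over the two adjacent intervals of length $q_n$. So it has the same limit.

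*Step 4: the limit.* By (17) and continuity, there are $u_n\to u_*$ with $\Psi(u_n)=1$. Step 3 gives

$$
\ln\Psi\big(u_n(1+kz/l)\big)=u_nkz\,\big(\psi_0'(u_*)+o(1)\big)\to-z .
$$

The individual probabilities in $\Psi$ tend to zero uniformly, by Lemma 5. Independence now yields

$$
\mathsf P\big(\max_jm_j\le u_n(1+kz/l)\big)\to\exp(-e^{-z}).
$$

Together with (16), this proves the theorem with $b_n=Lh^ku_n$. ∎

Since $\sigma$ does not involve $U$, the same $b_n$ serves with and without measurement errors. For the estimator of [3] and $v=1$,

$$
b_n\sim\max_{t\in J}\left(\frac{(L^2-\lambda_0'(t)^2)\,\lambda_0(t)}{L\,y(t)}\cdot\frac{\ln n}n\right)^{1/3}.
$$

The same lemmas describe the error at a single point.

**Theorem 2.** *For constant $\theta\in(-1,1)$, the fits $\Pi_{[-R,R]}^\theta B$ converge almost surely and locally uniformly, as $R\to\infty$, to a stationary process $\mathcal Z_\theta$. The law of $\mathcal Z_\theta(0)$ has no atoms and satisfies $\mathsf P(|\mathcal Z_\theta(0)|>u)\le Ce^{-cu^r}$, so it is not normal. Under (i)–(iv), for each $t\in(0,\tau)$,*

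$$
n^{k/(2k+1)}\big(\hat\lambda_n(t)-\lambda_0(t)\big)\xrightarrow{d}\big(L\,\sigma(t)^{2k}\big)^{1/(2k+1)}\mathcal Z_{\theta_0(t)}(0).
$$

*Proof.* For $\rho>0$ and $B_\rho(x)=\rho^{-1/2}B(\rho x)$, a change of variables gives

$$
(\Pi_I^\theta B)(\rho x)=\rho^k\,\Pi_{I/\rho}^\theta\big(\rho^{-k-1/2}B_\rho\big)(x).\tag{19}
$$

Take $\rho=(\ln4R)^{1/(2k+1)}$. Apply (11) with $4R$ in place of $n$, and then Lemmas 1(b) and 2. With probability at least $1-C/R$, all intervals $I$ with $[-R,R]\subset I\subset[-4R,4R]$ satisfy

$$
\max_I|\Pi_I^\theta B|\le C\rho^k,\qquad \max_{|x|\le R/2}\big|\Pi_I^\theta B-\Pi_{[-R,R]}^\theta B\big|\le CR^{-2}.
$$

The Borel–Cantelli lemma along $R=2^j$ gives the convergence. Windows with any other fixed center have the same limit, which proves stationarity.

Summing over dyadic scales, $|\mathcal Z_\theta(0)-(\Pi_{[-R,R]}^\theta B)(0)|\le CR^{-2}$ outside an event of probability $C/R$. With the bound $C\rho^k$, this gives the tail estimate. As in Step 3 above, $(\Pi_{[-R,R]}^\theta B)(0)$ contains an independent normal summand of variance $1/(2R)$, so its density is at most $CR^{1/2}$. Every atom of $\mathcal Z_\theta(0)$ thus has mass at most $CR^{-3/2}+C/R$ for all large $R$, that is, zero.

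Finally, choose $J\ni t$ and apply Lemmas 3 and 4 with $Q=\{t/h\}$. Rescale $Z_Q$ by (19) with $\rho^{k+1/2}=l^{1/2}/s_0(t)$. The rescaled window grows to the whole line, and the remainder $o_P(h^k/l)$ is negligible. ∎

The proofs of both theorems use the estimator only through its regularity. They therefore apply to the regression model of [16] as well.

**Corollary 1.** *Let $y_i=f_0(t_i)+\varepsilon_i$, where the $t_i$ are i.i.d. with a positive Hölder density $w$ on $[0,\tau]$, and the $\varepsilon_i$ are i.i.d. standard normal and independent of the design. Suppose that $f_0^{(k)}$ is Hölder and $\max|f_0^{(k)}|<L$. Then Theorems 1 and 2 hold for the least squares estimator over $\{|f^{(k)}|\le L\}$, with $\theta_0=f_0^{(k)}/L$ and $\sigma^2=1/w$.*

*Proof.* Let $P_n$ and $P$ be the empirical and true design distribution functions. Ordering the design, write $n^{-1}\sum_i\varepsilon_iI_{\{t_i\le t\}}=n^{-1/2}\tilde B(P_n(t))$ with a Wiener process $\tilde B$. The rescaled error satisfies (6) with

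$$
\mu_n((0,x])=\frac{P_n(hx)}h,\qquad \Xi_n(x)=\frac{\tilde B(P_n(hx))}{L\sqrt n\,h^{k+1}} .
$$

Since $\sup|P_n-P|=O_P(n^{-1/2})$, replacing $P_n$ by $P$ changes the first expression by $O_P(n^{-1/2}/h)$. By Lévy's modulus of continuity, it changes the second by $O_P(n^{-1/4}h^{-1/2})$. Both errors are $O_P(n^{-1/12})$. Consistency follows by convexity as in Lemma 4. Lemma 1(a) and (12) then give regularity. ∎

## 6 Confidence bands for the baseline hazard rate

To use (1), one needs $b_n$ with relative error $o(1/\ln n)$. A simulation achieves this accuracy. For $t\in J'$ put

$$
\hat\sigma_n^2(t)=\frac{\hat\lambda_n(t)}{S_n(t)},\qquad
\hat\theta_n(t)=\frac1{Lh^{k/2}}\sum_{j=0}^k(-1)^{k-j}\binom kj\hat\lambda_n\big(t+j\sqrt h\big).
$$

These are well defined with probability tending to one. By (i), (2), and (15) on a slightly larger interval,

$$
\sup_{J'}\big(|\hat\sigma_n-\sigma|+|\hat\theta_n-\theta_0|\big)=O_P(n^{-c}).\tag{20}
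$$

The deconvolution series of [3] are not needed here, and neither are the restrictions on $U$ that make them converge.

Let $B^*$ be a Wiener process independent of the data. Define $e_n^*$ as the minimizer of

$$
\frac12\int_{J'}e^2\,dt-\frac1{\sqrt n}\int_{J'}e\,\hat\sigma_n\,dB^*\qquad\text{subject to }\ |e^{(k)}+L\hat\theta_n|\le L .
$$

Let $\hat v_n$ be an estimator of $v$ with $\sup_J|\hat v_n-v|=O_P(n^{-c})$. Examples are $\hat v_n=1$ and $\hat v_n=\hat\lambda_n$. For $0<\alpha<1$, let $c_n$ and $c_n(t)$ be the $(1-\alpha)$-quantiles, given the data, of $\sup_J|e_n^*|/\hat v_n$ and of $|e_n^*(t)|$.

**Theorem 3.** *Assume (i)–(iv). Then $c_n/b_n\to1$ in probability, and each of the following events has probability tending to $1-\alpha$:*

*(a) $|\hat\lambda_n(t)-\lambda_0(t)|\le c_n\hat v_n(t)$ for all $t\in J$;*

*(b) $\big|\hat\lambda_n(t)e^{\hat\beta_n^\top x}-\lambda_0(t)e^{\beta_0^\top x}\big|\le c_n\hat v_n(t)e^{\hat\beta_n^\top x}$ for all $t\in J$ and all $x$ in a given nonempty bounded subset of $\mathbb R^m$;*

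*(c) $|\hat\lambda_n(t)-\lambda_0(t)|\le c_n(t)$, for a given $t\in J$.*

*Proof.* By (20), (12) and Lemma 1(b), the functions $e_n^*(hx)/(Lh^k)$ are regular, with $w=1$ and driving process $h^{-1/2}B^*(hx)$. By (14), they differ on $J/h$ by $o_P(1/l)$ from a copy of $g_n^\circ$ that is independent of the data. By Markov's inequality, the conditional probability that this difference exceeds $\delta/l$ tends to zero in probability, for every $\delta>0$.

Replacing $\hat v_n$ by $v$ changes the suprema by a relative amount $O_P(n^{-c})$. Hence, by the proof of Theorem 1, the conditional law of

$$
\frac lk\Big(\frac{\sup_J|e_n^*|/\hat v_n}{b_n}-1\Big)
$$

converges to the Gumbel law in probability. So $(l/k)(c_n/b_n-1)$ converges in probability to its $(1-\alpha)$-quantile. Theorem 1 and Slutsky's lemma give (a).

For (b), divide by $e^{\hat\beta_n^\top x}$. The resulting supremum differs from the one in (a) by $O_P(n^{-1/2})$, which is $o_P(b_n/l)$.

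For (c), the same comparison shows that the conditional law of $n^{k/(2k+1)}e_n^*(t)$ converges in probability to the limit in Theorem 2. That limit has a continuous distribution function, and (c) follows. ∎

## 7 Conclusion

The maximal error of the corrected likelihood estimator has a Gumbel limit under a bound on a derivative of any order. This gives asymptotically exact simultaneous bands for the baseline hazard rate and for the covariate-specific hazard rates. Measurement errors affect neither the centering nor the limit law.

The results concern a fixed $\lambda_0$ that satisfies the constraint strictly and has a Hölder $k$th derivative, on intervals inside $(0,\tau)$. Only the leading term of $b_n$ is explicit. Its further expansion, the behavior near the endpoints, and the Gumbel law for constraints of non-integer order are not treated here.
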